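\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\LL{{\mathcal L}}
\newcommand\BB{{\mathcal B}}
\newcommand\ee{{\mathbf e}_1}
\let\eps\varepsilon
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\title{The memory kernels for which optimal control reduces to linear programs of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a state equation with memory
\[\dot x(t)=F\Big(t,x(t),u(t),\int_0^{+\infty}A(s)x(t-s)ds\Big),\qquad x=0\mbox{ on }(-\infty,0],\]
with $A$ integrable and $F$ bounded and Lipschitz, and the value
\[v(L):=\inf_{u}\int_0^Te^{-\lambda t}L(t,x(t),u(t))dt,\]
where $L$ is $1$-Lipschitz and bounded by $1$. G.~Carlier and R.~Tahraoui observed that an exponential kernel makes the Hamilton-Jacobi-Bellman equation finite-dimensional. Discretization then gives $v(L)$ within $\eps$ by a linear program of size polynomial in $1/\eps$, with constraints independent of $L$ and objective linear in $L$. We find all the kernels for which such programs exist for every $F$. Join two times in $(0,T)$ if $A$ is not an exponential polynomial in any neighbourhood of their distance. The programs exist if and only if the connected components of this graph have bounded cardinality. The lower bound is unconditional and holds for one fixed equation, which is scalar if $A$ is. For the discounted infinite horizon problem, only exponential polynomials qualify. For $A={\bf 1}_{(1,\sqrt2)}$, the condition is $T<1+\sqrt2$. Under a standard hypothesis on the clique problem, the same criterion governs arbitrary Boolean circuits.
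\end{abstract}

\section{Introduction}

Models of economic growth, advertising and population dynamics often let the velocity of a system depend on a weighted average of its past. G.~Carlier and R.~Tahraoui \cite{ct} studied the optimal control of such systems. For kernels $A\in H^1\cap L^1$, they characterized the value function as the viscosity solution of
\begin{equation}\label{hjb}
\lambda v(x,z)+H(x,z,\nabla_xv(x,z))+\langle D_zv(x,z),\dot z\rangle=0,
\end{equation}
where the variable $z\in L^2$ is the past of the trajectory. Their last section makes two further points. For $A(s)=e^{-\delta s}$ and a scalar state, (\ref{hjb}) collapses to an equation in two variables, a fact which they attribute to the special form of the kernel. They also formulate a finite horizon problem with time-dependent data.

\smallskip

Two extensions of this reduction are classical. First, the exponential may be replaced by an exponential polynomial. For results of this kind in a stochastic setting, see B.~Larssen and N.~H.~Risebro \cite{lr}, and S.~Federico and P.~Tankov \cite{ft}, who also approximate general kernels by Laguerre expansions. Second, on a finite horizon, commensurate lags can be removed by cutting the time interval into pieces which are run in parallel. This device is due to T.~Guinn \cite{guinn}; see also L.~G\"ollmann, D.~Kern and H.~Maurer \cite{gkm}. For general memory, one has Markov chain approximations whose states are discretized pasts (M.~Fischer and M.~Rei\ss{} \cite{fr}, H.~J.~Kushner \cite{kushner}).

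The familiar obstructions concern the dimension of a state which is updated in chronological order. They range from Kronecker's theorem on Hankel operators to the recent quantitative bounds of Y.~Song \cite{song} for forecasting. They do not show that a control problem is hard. Indeed, the Hankel operator of a moving average has infinite rank, and yet Guinn's device applies to it.

\smallskip

Our purpose is to determine exactly how far the reduction of \cite{ct} can be pushed. We retain only its practical consequence: the value can be obtained within $\eps$ from a linear program of size polynomial in $1/\eps$, whose constraints do not depend on the running cost and whose objective depends linearly on it. The program need not respect the order of time, nor approximate the kernel. The data are bounded and Lipschitz, they may depend on time, and the system starts from rest.

The answer is given by one number. Let $\Sigma$ be the set of points of $(0,T)$ near which $A$ is not an exponential polynomial. Join $t,t'\in(0,T)$ when $|t-t'|\in\Sigma$, and let the \emph{width} $w$ be the supremum of the cardinalities of the connected components. If $w$ is finite, the two classical devices combine to give programs of polynomial size. Our main result is the converse, for every integrable kernel. In the scalar case, the single equation
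\begin{equation}\label{model}
\dot x(t)=u_1(t)+u_2(t)\,\sat\Big(\int_0^tA(s)x(t-s)ds\Big),\qquad |u_1|,|u_2|\le1,
\end{equation}
where $\sat$ is the projection onto $[-1,1]$, requires size at least $\eps^{-c_0n}$ for every integer $n\le w$ and all small $\eps$. Here $c_0>0$ is an absolute constant, and no complexity hypothesis is used.

Three consequences are worth stating.
\begin{itemize}
\item For the discounted infinite horizon problem, exponential polynomials are the only kernels with reductions of polynomial size.
\item The same is true, on any horizon however short, among kernels which are analytic on $(0,+\infty)$.
\item For an average over the lags between $\sigma$ and $\tau$, with $\sigma/\tau$ irrational, polynomial size is possible exactly when $T<\sigma+\tau$.
\end{itemize}
We are not aware of an earlier classification of this kind for a prescribed kernel.

\smallskip

The study of control problems in terms of the accuracy $\eps$ goes back to C.~H.~Papadimitriou and J.~N.~Tsitsiklis \cite{pt}, and to C.-S.~Chow and J.~N.~Tsitsiklis \cite{chow}. In discrete optimization, the role of $w$ is played by treewidth: see M.~Grohe, T.~Schwentick and L.~Segoufin \cite{gss} and, for linear programs, Y.~Faenza, G.~Mu\~noz and S.~Pokutta \cite{fmp}. Our arrangement of times imitates the encoding of cliques in grids of \cite{gss}. The final step of the lower bound follows M.~Yannakakis \cite{yan}, S.~Fiorini et al.\ \cite{fmptw} and G.~Braun et al.\ \cite{bfps}. What is specific to memory is that every point of $\Sigma$ provides arbitrarily many transmission lines which do not interfere, however smooth or small the kernel is, and that one scalar state can operate all of them.

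\smallskip

Section \ref{sec1} fixes the assumptions and defines reductions and the width. Section \ref{sec2} constructs reductions when the width is finite. Section \ref{sec3} proves the lower bound and the characterization. Section \ref{sec4} discusses the stationary problem, the critical horizon and general algorithms.

\section{Assumptions and preliminaries}\label{sec1}

\subsection{The control problem}

Let $d,k\ge1$, let $K:=[-1,1]^d\times[-1,1]^k$, and let $V$ be the set of measurable controls $u=(u_1,u_2)$ with values in $K$. We fix $T\in(0,+\infty]$ and $\lambda\ge0$, with $\lambda>0$ if $T=+\infty$. The following assumptions are in force throughout.
\begin{itemize}
\item {\bf (H1)} $F:[0,T)\times\R^d\times K\times\R^k\to\R^d$ is bounded and Lipschitz in all its variables.
\item {\bf (H2)} $A\in L^1((0,+\infty),M_{k\times d})$. We extend $A$ by $0$ to negative times.
\item {\bf (H3)} $L$ belongs to the set $\LL$ of $1$-Lipschitz functions from $[0,T)\times\R^d\times K$ to $[-1,1]$.
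\end{itemize}
By the usual contraction argument, for each $u\in V$ the equation
\begin{equation}\label{state}
\dot y(t)=F(t,y(t),u(t),(A*y)(t)),\qquad y=0\mbox{ on }(-\infty,0],
\end{equation}
has a unique solution $y_u$. We set
\[J(L,u):=\int_0^Te^{-\lambda t}L(t,y_u(t),u(t))dt,\qquad v(L):=\inf_{u\in V}J(L,u).\]
All the lower bounds concern the dynamics
\[F_*(u,m):=u_1+(u_2\cdot\sat m)\,\ee,\]
where $\sat$ acts on each coordinate and $\ee$ is the first basis vector of $\R^d$. For $d=k=1$ this is (\ref{model}).

\subsection{Reductions}

\begin{defi}\label{defred}
An $\eps$-reduction of size $S$ consists of a nonempty polyhedron $P=\{\mu\in\R^S:\mu\ge0,\ M\mu=\beta\}$ and a linear map $c$ from the bounded Lipschitz functions to $\R^S$, such that
\[\Big|\min_{\mu\in P}c(L)\cdot\mu-v(L)\Big|\le\eps,\qquad\forall L\in\LL.\]
We denote by $S_F(\eps)$ the least size of an $\eps$-reduction.
\end{defi}

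Both $P$ and $c$ may depend in any way on $A$, $F$, $T$, $\lambda$ and $\eps$. The definition covers every finite Markov decision process, discounted or with finite horizon, whose transitions are independent of $L$ and whose costs are linear in $L$. In that case $P$ is the set of occupation measures and $S$ is the number of state-action pairs, time being counted in the state if necessary (see \cite{put}). In particular, it covers the Markov chain and semi-Lagrangian schemes for Hamilton-Jacobi-Bellman equations.

\subsection{The width of a kernel}

An \emph{exponential polynomial} is a real linear combination of functions $t^je^{at}\cos bt$ and $t^je^{at}\sin bt$, with $j$ a nonnegative integer, or a matrix of such combinations.

\begin{defi}
Let $\Sigma$ be the set of $\sigma\in(0,T)$ which have no neighbourhood where $A$ coincides almost everywhere with an exponential polynomial. Consider the graph on $(0,T)$ in which $t$ and $t'$ are adjacent when $|t-t'|\in\Sigma$. The width $w=w(A,T)\in\{1,2,\dots,+\infty\}$ is the supremum of the cardinalities of its connected components.
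\end{defi}

By analytic continuation, $A$ is a single exponential polynomial on each open subinterval of $(0,T)$ which does not meet $\Sigma$.

\begin{lem}\label{part}
One has $\#\Sigma\le w-1$. Moreover:
\begin{enumerate}
\item if $T=+\infty$, then $w$ is finite if and only if $A$ is an exponential polynomial;
\item if $T$ and $w$ are finite, then $(0,T)$ can be cut into consecutive open intervals $J_1,\dots,J_\ell$, with $\ell\le2w\,\#\Sigma+1$, such that for all $l$ and all $\sigma\in\Sigma$, the interval $J_l-\sigma$ either is one of these intervals or lies in $(-\infty,0)$.
\end{enumerate}
\end{lem}

\begin{proof}
Given distinct $\sigma_1,\dots,\sigma_r\in\Sigma$, any small $t>0$ is adjacent to all the $t+\sigma_i$. Hence $r+1\le w$. If $T=+\infty$ and $\sigma\in\Sigma$, the points $\sigma,2\sigma,\dots$ lie in one component. If $\Sigma$ is empty, then $w=1$. This proves the first item.

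For the second, cut $(0,T)$ at all the points of the components of $\sigma$ and of $T-\sigma$, for $\sigma\in\Sigma$. There are at most $2w\,\#\Sigma$ cuts, and a point adjacent to a cut is a cut. Let $J$ be one of the resulting intervals. Since $\sigma\notin J$, the interval $J-\sigma$ lies in $(-\infty,0)$ or in $(0,T)$. In the latter case it contains no cut, so it is included in one of the intervals, say $J'$. Since $T-\sigma\notin J'$ and $J\subset J'+\sigma$, the interval $J'+\sigma$ lies in $(0,T)$. It contains no cut either, hence $J'+\sigma=J$.
\end{proof}

\section{Kernels of finite width}\label{sec2}

\subsection{Preliminaries}

Suppose that $w$ is finite, and let $\Sigma_0:=\Sigma\cup\{0\}$. On $(0,T)$ we can write
\[A(t)=\sum_{\sigma\in\Sigma_0}{\bf 1}_{\{t>\sigma\}}A_\sigma(t-\sigma)\]
with exponential polynomials $A_\sigma$. Choose a space of finite dimension $N$, stable under differentiation, which contains all their entries. Let the column $E(t)$ be a basis of this space, so that $E'=GE$ for a constant matrix $G$. The $N\times d$ matrix $Y(t):=\int_0^tE(t-s)y(s)^\top ds$ satisfies $\dot Y=GY+E(0)y^\top$, and $(A*y)(t)$ is a linear function of the $Y(t-\sigma)$, $\sigma\in\Sigma_0$.

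Thus $Z:=(y,Y)$, which has $D:=d(N+1)$ components, solves
\begin{equation}\label{dde}
\dot Z(t)=\Phi\big(t,u(t),(Z(t-\sigma))_{\sigma\in\Sigma_0}\big),\qquad Z=0\mbox{ on }(-\infty,0],
\end{equation}
where $\Phi$ is Lipschitz and $\Phi(\cdot,\cdot,0)$ is bounded.

\subsection{Reduction theorem}

We now apply Guinn's device to (\ref{dde}), along the partition of Lemma \ref{part}.

\begin{thm}\label{upper}
Assume {\bf (H1)}, {\bf (H2)} and $w<+\infty$. Then there are $C$ and $\nu$ such that $S_F(\eps)\le C\eps^{-\nu}$ for $0<\eps<1$. If $T$ is finite, one can take
\begin{equation}\label{expo}
\nu=2+(6D+d+k)(2w\,\#\Sigma+1).
\end{equation}
\end{thm}

\begin{proof}
Suppose first that $T$ is finite. We write $C_T$ for constants of the form $Ce^{CT}$, where $C$ depends only on $\Phi$, $\lambda$, $\ell$ and the dimensions. The solutions of (\ref{dde}) are bounded by $C_T$ and are $C_T$-Lipschitz.

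For an integer $q$, divide each $J_l$ into $q^2$ equal cells. Call a control \emph{discrete} if it is constant on each cell, with values in $K_q:=K\cap q^{-1}\Z^{d+k}$.

\medskip
\noindent{\bf Step 1}: discrete controls suffice.

Let $L\in\LL$ and $u\in V$, and let $Z=(y,Y)$ be the corresponding solution. The map
\[\Psi(t,a):=\Big(\Phi\big(t,a,(Z(t-\sigma))_\sigma\big),\ e^{-\lambda t}L(t,y(t),a)\Big)\in\R^{D+1}\]
is bounded by $C_T$ and is $C_T$-Lipschitz. Group the cells of each $J_l$ into $q$ blocks of $q$ cells. On a block starting at $t_0$, the mean of $\Psi(t_0,u(\cdot))$ is a convex combination of $D+2$ values of $\Psi(t_0,\cdot)$, by Carath\'eodory's theorem. Round the corresponding points of $K$ to $K_q$, round the weights to multiples of $1/q$ with sum $1$, and allot the cells of the block accordingly. This gives a discrete control $\bar u$ with
\[\sup_{t<T}\Big|\int_0^t\big(\Psi(s,u(s))-\Psi(s,\bar u(s))\big)ds\Big|\le\frac{C_T}q.\]
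By Gronwall's lemma the two solutions differ by at most $C_T/q$, and therefore $|J(L,u)-J(L,\bar u)|\le C_T/q$.

\medskip
\noindent{\bf Step 2}: discrete states suffice.

Number the nodes of each $J_l$ from $0$ to $q^2$. By Lemma \ref{part}, node $i$ of $J_l$, shifted by $-\sigma$, is either node $i$ of some $J_{l'}$ or a nonpositive time. We may thus apply the explicit Euler scheme to (\ref{dde}), rounding each new value to $q^{-3}\Z^D$.

For a discrete control, each of the $\ell q^2$ steps has a local error at most $C_Tq^{-3}$. By the discrete Gronwall lemma, the global error is at most $C_T/q$. The left Riemann sum of $e^{-\lambda t}L$ along the scheme is then within $C_T/q$ of the cost. All the computed values lie in a set $\mathcal Z\subset q^{-3}\Z^D$ with at most $(C_Tq^3)^D$ points.

\medskip
\noindent{\bf Step 3}: the intervals are run in parallel.

Consider the directed graph with a source, a sink and vertices
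\[(i,a,z),\qquad 0\le i\le q^2,\quad a,z\in\mathcal Z^\ell.\]
Here $a_l$ is a guess for the value at the beginning of $J_l$, and $z_l$ is the value at its node $i$. The edges are as follows.
\begin{itemize}
\item The source is joined to $(0,a,a)$ whenever $a_1=0$.
\item For each choice of $\ell$ controls in $K_q$, an edge goes from $(i,a,z)$ to $(i+1,a,z')$, provided that $z'\in\mathcal Z^\ell$. Here $z'$ results from one step of the scheme in every $J_l$. The delayed values needed for these steps are all entries of $z$ or zero. The length of the edge is the sum of the $\ell$ corresponding terms of the Riemann sum.
\item The vertex $(q^2,a,z)$ is joined to the sink whenever $z_l=a_{l+1}$ for all $l<\ell$.
\end{itemize}
The edges of the first and third kinds have length $0$.

A path from source to sink assigns to the nodes values which satisfy the recursion of Step 2. Conversely, every discrete control gives such a path. The length of a shortest path is therefore within $C_T/q$ of $v(L)$. Since the graph is acyclic, this length is the minimum of the total length over the polyhedron of unit flows from source to sink. That polyhedron is independent of $L$, and the lengths are linear in $L$. The number of edges is at most
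\[3q^2(C_Tq^3)^{2D\ell}(3q)^{(d+k)\ell}.\]
Taking $q=\lceil C_T/\eps\rceil$ gives (\ref{expo}).

If $T=+\infty$, then $\Sigma$ is empty. Truncating the integral at a time $T_\eps=O(1+\log(1/\eps))$ changes all costs by at most $\eps/2$. The construction applies on $(0,T_\eps)$ with $\ell=1$, and $C_{T_\eps}$ is polynomial in $1/\eps$.
\end{proof}

\section{Lower bound and characterization}\label{sec3}

\subsection{Preliminaries}

For $\chi$ and $\psi$ with values in $\R^k$ and $\R^d$ respectively, define
\[\BB(\chi,\psi):=\int\chi(t)\cdot(A*\psi)(t)\,dt.\]
One should think of $\psi$ as a signal written into the trajectory, and of $\chi$ as a way of reading it later from the memory term. The next lemma provides signals which do not disturb one another.

\begin{lem}\label{wires}
For $\alpha$ in a finite set, let $U_\alpha\subset(0,+\infty)$ be a nonempty bounded open interval and let $\sigma_\alpha\in\Sigma$. Let $\mathcal T$ be a finite set of continuous $\R^d$-valued functions with compact support. Then there are $\psi_\alpha\in C_c^\infty(U_\alpha,\R^d)$, with $|\psi_\alpha|\le1/2$, and $\chi_\alpha\in C_c^\infty(U_\alpha+\sigma_\alpha,\R^k)$ such that
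\[\BB(\chi_\alpha,\psi_{\alpha'})=\delta_{\alpha\alpha'},\qquad\BB(\chi_\alpha,\phi)=0\quad\forall\phi\in\mathcal T.\]
\end{lem}

\begin{proof}
We first show that $\BB$ has infinite rank on $C_c^\infty(U+\sigma)\times C_c^\infty(U)$, for $U=U_\alpha$ and $\sigma=\sigma_\alpha$. Let $a$ be an entry of $A$ which is not an exponential polynomial near $\sigma$. If the rank were finite, the restrictions to $U+\sigma$ of the smooth functions $a*\psi$, $\psi\in C_c^\infty(U,\R)$, would form a finite-dimensional space $\mathcal Y$.

This space is stable under differentiation, since $(a*\psi)'=a*\psi'$. By the Cayley-Hamilton theorem, it consists of exponential polynomials. Let $\psi$ run through mollifiers concentrating at a point $s\in U$. Then $a*\psi\to a(\cdot-s)$ in $L^1$, so the restriction of $a(\cdot-s)$ belongs to $\mathcal Y$. Hence $a$ is an exponential polynomial on the neighbourhood $U+\sigma-s$ of $\sigma$, a contradiction.

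We now choose the pairs one after the other. We require $\chi_\alpha$ to annihilate $\mathcal T$ and the previous $\psi$'s, and $\psi_\alpha$ to be annihilated by the previous $\chi$'s. These conditions define two subspaces of finite codimension, and a form of infinite rank cannot vanish on their product. We can thus achieve $\BB(\chi_\alpha,\psi_\alpha)\ne0$. It remains to rescale $\psi_\alpha$ and then $\chi_\alpha$.
\end{proof}

We shall also use the main lemma of A.~A.~Razborov \cite{raz}.

\begin{lem}[Razborov]\label{razb}
There are absolute constants $\gamma_1,\gamma_2>0$ with the following property. Let $h=4h'-1$ be large enough. For $i=0,1$, let $\pi_i$ be the uniform probability on the pairs $(a,b)$ of $h'$-element subsets of $\{1,\dots,h\}$ with $\#(a\cap b)=i$. Then, for any two families $\mathcal X,\mathcal Y$ of such subsets,
\[\pi_1(\mathcal X\times\mathcal Y)\ge\gamma_1\,\pi_0(\mathcal X\times\mathcal Y)-2^{-\gamma_2h}.\]
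\end{lem}

\subsection{Encoding pairwise interactions}

Write $[R]:=\{1,\dots,R\}$. For a family $f=(f_{ij})_{1\le i,j\le n}$ of functions from $[R]^2$ to $[-1,1]$, set
\[\mathcal E_f(b):=\sum_{i,j=1}^nf_{ij}(b_i,b_j),\qquad b\in[R]^n.\]
The point of the next statement is that the exponent $23$ does not depend on $n$.

\begin{prop}\label{encode}
Assume {\bf (H2)}, let $F=F_*$, and let $n\le w$ be a positive integer. For every large enough integer $R$, there are controls $u_b$, $b\in[R]^n$, and, for every family $f$, a cost $L^f\in\LL$, such that
\[J(L^f,u_b)=R^{-23}\mathcal E_f(b)\quad\forall b\in[R]^n,\qquad v(L^f)=R^{-23}\min_{[R]^n}\mathcal E_f.\]
The value of $L^f$ at a given point depends on at most one of the numbers $f_{ij}(p,b)$.
\end{prop}

\begin{proof}
The idea is as follows. Near each of $n$ connected times, the leading digit of the state holds one of the $b_j$. Each of these $n$ periods is divided into $n$ rounds. In round $i$, a second digit holds a guess for $b_i$, and the memory is used to check that the $n$ guesses agree.

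In this proof, $C$ and the constants in $O(\cdot)$ depend on $A$, $T$, $\lambda$, $n$ and the choices of Step 1, but not on $R$ or $f$.

\medskip
\noindent{\bf Step 1}: the arrangement of times, which is independent of $R$.

The \emph{core} of a bounded open interval $I$ is its open middle half. We denote by $\theta_I$ the continuous function equal to $1$ on the core, to $0$ outside $I$, and affine on the two remaining quarters.

Since $n\le w$, the graph contains a tree with $n$ vertices $t_1,\dots,t_n$. We write its edges as ordered pairs $(j,l)$ with $t_l-t_j\in\Sigma$. Fix $\delta>0$ and a finite $T'<T$ such that the intervals $I_j:=t_j+(0,\delta)$ have disjoint closures in $(0,T')$.

In the core of $(0,\delta)$, choose disjoint open intervals $O_1,\dots,O_n$. For each $i$, choose open intervals $O_i^0$ and $O_i^{jl}$, one for each edge $(j,l)$, whose closures are disjoint and lie in the core of $O_i$. Set
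\[I_{ij}:=t_j+O_i,\qquad Q_{ij}:=t_j+O_i^0.\]
A \emph{wire} is a triple $\alpha=(i,j,l)$, where $1\le i\le n$ and $(j,l)$ is an edge. Its writing window is $t_j+O_i^{jl}\subset I_{ij}$, and its reading window is $W_\alpha:=t_l+O_i^{jl}\subset I_{il}$. All the windows and all the $Q_{ij}$ have pairwise disjoint closures.

Split the core of $W_\alpha$ into three consecutive intervals $W_\alpha^-$, $W_\alpha^0$, $W_\alpha^+$. Apply Lemma \ref{wires} with $\sigma_\alpha=t_l-t_j$ and $U_\alpha=W_\alpha^0-\sigma_\alpha$, and with $\mathcal T$ made of the functions $\theta_{I_j}\ee$ and $\theta_{I_{ij}}\ee$. Define
\[\phi_{ij}:=\theta_{I_{ij}}\ee+\sum_{l\,:\,(j,l)\text{ is an edge}}\psi_{(i,j,l)}.\]
Then $1/2\le|\phi_{ij}|\le3/2$ on the core of $I_{ij}$, and $\phi_{ij}=\theta_{I_{ij}}\ee$ elsewhere.

\medskip
\noindent{\bf Step 2}: the costs.

A \emph{track} is a function
\[X=R^{-2}\sum_jb_j\theta_{I_j}\ee+R^{-4}\sum_{i,j}p_{ij}\phi_{ij},\qquad b_j,p_{ij}\in[R],\quad p_{ii}=b_i.\]
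Tracks satisfy $|X|+|\dot X|\le C/R$. By Lemma \ref{wires},
\begin{equation}\label{read}
\BB(\chi_\alpha,X)=R^{-4}p_{ij}\qquad\mbox{for }\alpha=(i,j,l).
\end{equation}
For $b,p\in[R]$, let $\xi(b,p):=(R^{-2}b+R^{-4}p)\ee$. These points are at least $R^{-4}$ apart. A track equals $\xi(b_j,p_{ij})$ on $Q_{ij}$, and $\xi(b_l,p_{il})$ on $W_{(i,j,l)}$.

Let $\Gamma(t)$ be the set of the values of all tracks at time $t$, and put
\[\eta:=R^{-10},\qquad g:=\eta\sum_\alpha\chi_\alpha.\]
Let $\Lambda^-$ be the set of the points $\xi(b,p)$. Let $\Lambda^+$ be the union of the closed balls of radius $\eta R^{-5}$ centred at the points $\xi(b,p)+\eta R^{-4}p\,\ee$. We define $L_0$ as the minimum of $1$ and of
\begin{equation}\label{pen}
\begin{split}
&\big(\dist(x,\Gamma(t))-\eta\big)^++|u_2-g(t)|\\
&\quad+\sum_\alpha\Big(\theta_{W_\alpha}(t)|u_1|+\theta_{W_\alpha^-}(t)\dist(x,\Lambda^-)+\theta_{W_\alpha^+}(t)\dist(x,\Lambda^+)\Big).
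\end{split}
\end{equation}
For large $R$, the function $L_0$ equals $1$ when $|x|\ge2$, and it is $C$-Lipschitz.

Let $\rho_{ij}$ be the multiple of $\theta_{Q_{ij}}$ such that $\int e^{-\lambda t}\rho_{ij}=1$. Fix a Lipschitz function $\zeta:\R_+\to[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,+\infty)$. Set
\[L_1^f(t,x):=\sum_{i,j}\rho_{ij}(t)\sum_{p,b\in[R]}f_{ij}(p,b)\,\zeta\big(R^4|x-\xi(b,p)|\big),\]
\[L^f:=R^{-1}L_0+R^{-23}L_1^f.\]
At each point, at most one of the numbers $f_{ij}(p,b)$ has a nonzero coefficient. The function $L_1^f$ is bounded by $C$ and is $CR^4$-Lipschitz, so $L^f\in\LL$ for large $R$. Moreover $|J(L_1^f,u)|\le n^2$ for every $u$, and
\begin{equation}\label{pay}
J(L_1^f,u)=\mathcal E_f(b)\quad\mbox{if }|y_u-\xi(b_j,b_i)|\le2\eta\mbox{ on each }Q_{ij}.
\end{equation}

\medskip
\noindent{\bf Step 3}: the controls $u_b$.

Given $b\in[R]^n$, let $X$ be the track with $p_{ij}=b_i$ for all $i,j$. After each $W_\alpha$, reserve an adjacent interval of fixed length which meets no window. Take $u_2=g$. Take $u_1=\dot X$, except on the reserved intervals, where we add the constant which brings $y-X$ back to $0$. This defines $u_b$ and its trajectory $y$ by induction in time.

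The difference $y-X$ vanishes at the beginning of each reading window, and
\[\sup|y-X|\le C\eta\,\sup|\sat(A*y)|.\]
This gives first $|y|\le C/R$, then $|A*y|\le C/R$, and finally $|y-X|\le C\eta/R\le\eta$. For large $R$, the control thus takes its values in $K$ and the saturation is inactive.

Let $\alpha=(i,j,l)$. On $W_\alpha$ we have $u_1=0$. On $W_\alpha^-$ we have $y=\xi(b_l,b_i)\in\Lambda^-$. On $W_\alpha^+$, by (\ref{read}),
\[y=\xi(b_l,b_i)+\eta\BB(\chi_\alpha,y)\ee=\xi(b_l,b_i)+\eta R^{-4}b_i\ee+O(\eta^2)\in\Lambda^+.\]
Hence $J(L_0,u_b)=0$, and (\ref{pay}) gives $J(L^f,u_b)=R^{-23}\mathcal E_f(b)$.

\medskip
\noindent{\bf Step 4}: a control with a small penalty follows a track.

Let $u\in V$ satisfy $J(L_0,u)\le R^{-21}$, and let $y=y_u$. On $[0,T']$, the expression (\ref{pen}) is bounded by $C$ along the trajectory, and $e^{-\lambda t}\ge1/C$. Each of its terms therefore has an integral at most $CR^{-21}$ over $[0,T']$. The first term is a $C$-Lipschitz function of $t$, so its supremum is at most $CR^{-21/2}\le\eta$. Thus
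\begin{equation}\label{tube}
\dist(y(t),\Gamma(t))\le2\eta\qquad\mbox{on }[0,T'].
\end{equation}

On the interval $\{\theta_{I_j}\ge R^{-5}\}$, two tracks with different $b_j$ are at least $R^{-7}>4\eta$ apart. Hence, at each time of this interval, (\ref{tube}) selects a unique value of $b_j$. The set of times which select a given value is closed. By connectedness, the value does not depend on the time.

Similarly, on the interval $\{\theta_{I_{ij}}\ge R^{-5}\}$, two tracks with this $b_j$ and different $p_{ij}$ are at least $R^{-9}>4\eta$ apart. This selects one value of $p_{ij}$, and $p_{ii}=b_i$ by the definition of a track.

Let $X$ be the track with the selected labels. Where $0<\theta_{I_j}<R^{-5}$ or $0<\theta_{I_{ij}}<R^{-5}$, changing the corresponding label moves a track by at most $R^{-6}$. Consequently
\begin{equation}\label{close}
\begin{split}
|y-X|&\le2\eta\quad\mbox{on the cores of the }I_{ij},\\
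|y-X|&\le2R^{-6}\quad\mbox{on }[0,T'].
\end{split}
\end{equation}
In particular, the saturation is inactive on $[0,T']$.

\medskip
\noindent{\bf Step 5}: the guesses agree.

Keep the control of Step 4, and let $\alpha=(i,j,l)$. By the last two terms of (\ref{pen}), there are times $t^\pm\in W_\alpha^\pm$ with $\dist(y(t^\pm),\Lambda^\pm)\le CR^{-21}$. By (\ref{close}), the nearest points of $\Lambda^\pm$ both carry the labels $(b_l,p_{il})$. Therefore
\[y(t^+)-y(t^-)=\eta R^{-4}p_{il}\,\ee+O(\eta R^{-5}).\]
On the other hand, $[t^-,t^+]$ contains the support of $\chi_\alpha$, and the integral of $|u_1|+|u_2-\eta\chi_\alpha|$ over this interval is $O(R^{-21})$. The state equation, (\ref{read}) and (\ref{close}) give
\[y(t^+)-y(t^-)=\eta\BB(\chi_\alpha,y)\ee+O(R^{-21})=\eta R^{-4}p_{ij}\,\ee+O(\eta R^{-6}).\]
The integers $p_{ij}$ and $p_{il}$ thus differ by $O(1/R)$, so they are equal for large $R$. Since the tree is connected, $p_{ij}=p_{ii}=b_i$ for all $i$ and $j$. By (\ref{pay}) and $L_0\ge0$, we get $J(L^f,u)\ge R^{-23}\mathcal E_f(b)$.

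Finally, if $J(L_0,u)>R^{-21}$ and $R\ge2n^2$, then
\[J(L^f,u)\ge R^{-22}-n^2R^{-23}\ge n^2R^{-23}\ge R^{-23}\min\mathcal E_f.\]
Together with Step 3, this proves the formula for $v(L^f)$.
\end{proof}

\subsection{Lower bound theorem}

\begin{thm}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Assume {\bf (H2)}, and let $n\le w$ be a positive integer. Then
\[S_{F_*}(\eps)\ge\eps^{-c_0n}\]
for all $\eps$ below a positive threshold depending on $A$, $T$, $\lambda$ and $n$.
\end{thm}

\begin{proof}
Let $(P,c)$ be an $\eps$-reduction of size $S$. Set $r:=\lfloor\frac1{24}\log_2(1/\eps)\rfloor$ and $R:=2^r$, so that $\eps\le R^{-24}$. Identify $[R]$ with the set of subsets of $[r]$. Each $b\in[R]^n$ then becomes a subset of $[nr]$, divided into $n$ blocks.

For $a\subset[nr]$, let $L^a$ be the cost given by Proposition \ref{encode} for
\[f_{ij}(p,p'):=r^{-2}\Big(\frac1n-\#(a_i\cap p)\Big)\Big(\frac1n-\#(a_j\cap p')\Big).\]
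With $\kappa:=r^{-2}R^{-23}$, we have
\[J(L^a,u_b)=\kappa\,\big(1-\#(a\cap b)\big)^2,\qquad v(L^a)\ge0,\]
and $\eps/\kappa\to0$ as $\eps\to0$.

\medskip
\noindent{\bf Step 1}: each $u_b$ is represented in $P$.

We claim that there is $\mu_b\in P$ such that $c(L)\cdot\mu_b\le J(L,u_b)+\eps$ for every $L$ in the finite family $\{\pm L^a\}_a$. Otherwise, Farkas' lemma would give a convex combination $\bar L$ of this family with
\[\min_{\mu\in P}c(\bar L)\cdot\mu>J(\bar L,u_b)+\eps\ge v(\bar L)+\eps.\]
Since $\LL$ is convex and symmetric, $\bar L\in\LL$, and this contradicts Definition \ref{defred}. The matrix $\Delta(a,b):=\kappa^{-1}(c(L^a)\cdot\mu_b+\eps)$ therefore satisfies
\begin{equation}\label{slack}
\big|\Delta(a,b)-(1-\#(a\cap b))^2\big|\le2\eps/\kappa.
\end{equation}

\medskip
\noindent{\bf Step 2}: a nonnegative factorization.

The minimum of $c(L^a)\cdot\mu$ over $P$ is at least $-\eps$. By linear programming duality, there is a vector $z_a$ such that $s_a:=c(L^a)-M^\top z_a\ge0$ and $z_a\cdot\beta\ge-\eps$. Hence
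\[\kappa\,\Delta(a,b)=s_a\cdot\mu_b+(z_a\cdot\beta+\eps).\]
Thus $\Delta$ is a sum of $S+1$ products $\varphi(a)\varphi'(b)$ of nonnegative functions.

\medskip
\noindent{\bf Step 3}: conclusion.

Let $h=4h'-1$ be the largest integer of this form not exceeding $nr$. Restrict $a$ and $b$ to the $h'$-element subsets of $[h]$. For each product, $\max\varphi\cdot\max\varphi'\le\max\Delta\le h^2$. Apply Lemma \ref{razb} to $\{\varphi>s\}\times\{\varphi'>s'\}$, and integrate over $0<s<\max\varphi$ and $0<s'<\max\varphi'$. Summing over the $S+1$ products, we get
\[\int\Delta\,d\pi_1\ge\gamma_1\int\Delta\,d\pi_0-(S+1)h^22^{-\gamma_2h}.\]
By (\ref{slack}), the integral on the left tends to $0$ and the one on the right tends to $1$. For small $\eps$, we obtain $S+1\ge\frac12\gamma_1h^{-2}2^{\gamma_2h}$. Since $nr-3\le h\le nr$, the theorem follows with $c_0=\gamma_2/25$.
\end{proof}

Theorems \ref{upper} and \ref{lower} give the announced characterization.

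\begin{thm}\label{main}
Assume {\bf (H2)}. The following are equivalent:
\begin{enumerate}
\item $w(A,T)$ is finite;
\item for every $F$ satisfying {\bf (H1)}, $S_F(\eps)$ is bounded by a polynomial in $1/\eps$;
\item $S_{F_*}(\eps)$ is bounded by a polynomial in $1/\eps$ along some sequence $\eps\to0$.
\end{enumerate}
\end{thm}

\section{Variants and concluding remarks}\label{sec4}

\subsection{The stationary problem and exact reductions}

For $T=+\infty$, Lemma \ref{part} shows that the conditions of Theorem \ref{main} hold exactly when $A$ is an exponential polynomial. The dynamics $F_*$ is autonomous. The costs become autonomous too if we add a coordinate $x_0$, with $\dot x_0=1$, which does not enter the memory term. For every scalar kernel in $L^1\cap L^2$ other than an exponential polynomial, the superpolynomial lower bound therefore holds for the stationary problem of \cite{ct}, with $d=2$ and $k=1$. We do not know whether it holds for autonomous costs and $d=1$.

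If $A$ is analytic on $(0,+\infty)$ and is not an exponential polynomial, then $\Sigma=(0,T)$ and $w=+\infty$ for every $T$. For instance, the gamma kernel $t^ae^{-t}$, $a\ge0$, has finite width if and only if $a$ is an integer.

When $w=+\infty$, exact reductions are excluded as well, even those based on a nonlinear change of state. Consider a problem without memory, in any finite dimension, with bounded Lipschitz dynamics and controls in a cube. Suppose that its running cost depends linearly on $L$, and is bounded and Lipschitz uniformly in $L\in\LL$. Then its value at a fixed initial point cannot equal the value $v(L)$ of $F_*$ for all $L\in\LL$. Otherwise the proof of Theorem \ref{upper}, applied with the zero kernel, would contradict Theorem \ref{lower}.

\subsection{A critical horizon for the evolutionary problem}

\begin{prop}
Let $0<\sigma<\tau$ with $\sigma/\tau$ irrational. Let $A$ be either ${\bf 1}_{(\sigma,\tau)}$ or the $H^1$ kernel $(t-\sigma)^+(\tau-t)^+$. Then $w$ is finite if and only if $T<\sigma+\tau$, and in this case
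\[w\ge\frac T{\sigma+\tau-T}.\]
If moreover $\sigma/\tau$ has bounded partial quotients, then $w\le C/(\sigma+\tau-T)$ for $T<\sigma+\tau$, with $C$ independent of $T$.
\end{prop}

\begin{proof}
Since $w$ is nondecreasing in $T$, it is enough to consider $T\le\sigma+\tau$. View $(0,T)$ as an arc of the circle $\R/(\sigma+\tau)\Z$, and let $\varrho$ be the irrational rotation by $\sigma\equiv-\tau$. Two points of $(0,T)$ are adjacent exactly when one is the image of the other under $\varrho$. The components are therefore the maximal pieces of orbits which avoid the closed arc $\Omega:=[T,\sigma+\tau]$.

If $w$ is finite, the arcs $\Omega,\varrho\Omega,\dots,\varrho^w\Omega$ cover the circle. Hence $(w+1)(\sigma+\tau-T)\ge\sigma+\tau$, which gives both $T<\sigma+\tau$ and the lower bound.

Conversely, let $q$ be the denominator of a convergent of $\sigma/(\sigma+\tau)$. Any $q$ consecutive points of an orbit lie within $(\sigma+\tau)/q$ of the $q$ respective vertices of a regular polygon. They therefore meet every arc of length $3(\sigma+\tau)/q$. Thus $w<q$ as soon as $q\ge3(\sigma+\tau)/(\sigma+\tau-T)$. If the partial quotients are bounded, so are the ratios of consecutive denominators, and the last claim follows.
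\end{proof}

The length $\sigma+\tau$ is the one which appears in the periodicity theorem of N.~J.~Fine and H.~S.~Wilf \cite{fw}. For $A={\bf 1}_{(1,\sqrt2)}$ and $1\le T<1+\sqrt2$, Theorems \ref{upper} and \ref{lower} give
\[\frac c{1+\sqrt2-T}\le\frac{\log S_{F_*}(\eps)}{\log(1/\eps)}\le\frac C{1+\sqrt2-T}\]
for small $\eps$, with absolute constants $c,C>0$. For $T\ge1+\sqrt2$, the quotient tends to $+\infty$. By contrast, if $\sigma$ and $\tau$ are integer multiples of some $\delta>0$, then $w\le\lceil T/\delta\rceil$ on every finite horizon.

\subsection{General algorithms}

The restriction to linear programs can be removed at the price of a complexity hypothesis. Say that $F$ has \emph{polynomial circuits} if there is $\nu$ such that, for all small $\eps$, some Boolean circuit of size at most $\eps^{-\nu}$ returns $v(L)$ within $\eps$ for every $L\in\LL$. Its inputs, which are counted in the size, are binary digits of the values of $L$ at prescribed points. The circuit and the points may depend on everything except $L$.

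We use the following nonuniform version of the conjecture $\mathrm{FPT}\ne\mathrm W[1]$ (see \cite{df}).
\begin{itemize}
\item {\bf (H4)} There is no $\nu$ such that, for every fixed $n$, the existence of an $n$-clique in a graph with $R$ vertices can be decided by circuits of size $O(R^\nu)$.
\end{itemize}

\begin{thm}
Assume {\bf (H2)}. If $w$ is finite, every $F$ satisfying {\bf (H1)} has polynomial circuits. If $w=+\infty$ and {\bf (H4)} holds, then $F_*$ does not.
\end{thm}

\begin{proof}
If $w$ is finite, run Bellman's recursion on the acyclic graph of Theorem \ref{upper}, built for the accuracy $\eps/2$, with $O(\log(1/\eps))$ digits.

Suppose now that $w=+\infty$ and that $F_*$ has polynomial circuits with exponent $\nu$. Fix $n$, and consider a graph without loops on $[R]$. Let $f_{ij}(p,b)=0$ if $i=j$ or if $p$ and $b$ are adjacent, and let $f_{ij}(p,b)=1$ otherwise. By Proposition \ref{encode}, for large $R$, we have $v(L^f)=0$ if the graph has an $n$-clique, and $v(L^f)\ge R^{-23}$ if it has none.

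Each digit of each value of $L^f$ is a constant, an entry of the adjacency matrix, or the negation of such an entry. The circuit for $\eps=R^{-24}$ thus decides the clique problem with $O(R^{24\nu}+R^2)$ gates. Since $n$ is arbitrary, this contradicts {\bf (H4)}.
\end{proof}

\subsection{Limits of the lower bound}

The costs of Proposition \ref{encode} are not convex and depend on $\eps$. Our lower bounds concern the worst case over $\LL$, and say nothing about convex or linear-quadratic problems.

Finally, no explicit superpolynomial rate is valid for all kernels of infinite width. To see this, let $T$ be finite, fix $F$, and let $\omega(\eps)\to+\infty$ as $\eps\to0$. The proof of Theorem \ref{upper} is uniform over the scalar kernels $\sum_{j\le n}a_je^{-jt}$ with $|a_j|\le1$. We can therefore choose $\eps_n\downarrow0$, with $\eps_1<1$, such that all these kernels have $\eps/2$-reductions of size at most $\eps^{-\omega(\eps)}$ for $\eps\le\eps_n$. Set
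\[A(t):=c\sum_{j\ge1}2^{-j}\eps_je^{-jt}.\]
If $c>0$ is small, Gronwall's lemma shows that truncating the series after $n$ terms changes all costs by at most $\eps_{n+1}/2$. Using this truncation for $\eps_{n+1}<\eps\le\eps_n$, we get $S_F(\eps)\le\eps^{-\omega(\eps)}$ for all $\eps\le\eps_1$. Yet $A$ is analytic on $(0,+\infty)$ and its Laplace transform has infinitely many poles, so that $w=+\infty$.

\end{document}
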